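# The Critical Power for Information Freshness in Long Non-Preemptive Tandem Status Update Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status updates in edge computing often pass through many computation and transmission stages, each of which can save power by sleeping. We model such a system as a sensor with Poisson job arrivals followed by $n$ non-preemptive servers in tandem. Server $k$ has a one-packet buffer, consumes power only while busy, and spends mean energy $e_k$ per packet. The servers come, in any order, from a fixed finite set of types. Their service times are positive, non-constant and have bounded mean residual life, which covers the gamma and exponential distributions. For all large $n$ and every long-term power budget $C$, we determine by how much the minimum average Age of Information (AoI) over all causal policies exceeds the sum of the mean service times. Up to constant factors, this excess is

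$$\ln n+\frac nC\Big(1-\frac C{C^*}\Big)_+^{3/2},\qquad C^*=\sum_{k=1}^n\frac{e_k}{\sqrt{\pi v_k}},$$

where $v_k$ is the total service time variance of servers $1,\dots,k$. The tradeoff between power and freshness therefore has a phase transition at an explicit critical power of order $\sqrt n$. At this power the excess is logarithmic, and more power does not change its order. Removing any fixed fraction of this power raises the excess to order $\sqrt n$. With deterministic service times, a logarithmic excess would require power of order at least $n/\ln n$.

## I. Introduction

A measurement taken at a sensor may be processed and relayed many times before it is used, and every step costs time and energy. Rafiee, Zou, Ozel and Subramaniam [1] study this conflict for a sleeping computation server followed by a transmission server. They obtain the AoI of a fixed sleep cycle combined with a packet deadline, building on the AoI metric [2], packet management [3], deadlines [4] and the tandem analysis in [5]. References [6], [7] treat sleep for a single server or sensor, and [8] optimizes the speeds of a two-step processor under a power budget. For longer tandems, [9] finds the AoI of preemptive exponential servers, and [10] gives a recursion for the peak AoI of bufferless exponential servers. For new-better-than-used service times and no power constraint, [11] bounds the optimality gap of non-preemptive freshest-first service by a quantity linear in the number of hops. Reference [12] computes relay transmission rates in a slotted erasure network whose source is rate-constrained.

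The question behind [1] is how much power freshness requires when sleeping and discarding are chosen in the best possible way. We answer it for long tandems, with two aspects that go beyond these works: (a) the optimization is over all causal policies under a total power budget, and (b) the servers are non-preemptive and have different, general service time distributions. The spacing of two packets performs a random walk along the tandem, and once they meet only the fresher one is needed. This suggests that server $k$ should process $1/\sqrt{\pi v_k}$ packets per unit time. We show that the resulting power $C^*$ is critical, and we determine the order of the loss at every smaller budget.

In our model, the servers after the sensor sleep at no cost. They belong to finitely many types with positive, non-constant service times of bounded mean residual life. Theorem 1 gives the excess AoI up to constant factors for large $n$, and thereby identifies the critical power with its exact leading constant. A larger service time variance *lowers* the critical power. A benefit from randomness was found in [13] for preemptive and infinite-server queues; here it arises without preemption or overtaking. The density $1/\sqrt{\pi t}$ of coalescing random walks, and its computation from two walks by reflection, are classical [14], [15]. We borrow these ideas. Our work is to apply them to packets that obey an arbitrary controller and delay one another when they meet.

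## II. System Model

Servers $0,1,\dots,n$ are connected in tandem, and the system is empty at time $0$. Every packet completed by server $n$ reaches the receiver. Service times at server $k$ are i.i.d. copies of $S_k$, independent of the other servers and of job arrivals. *No service can be preempted, and its duration is not revealed before it ends.*

### A. Power Efficient Servers

Server $0$ is the computation server of [1]. It has no buffer, and jobs arrive as a Poisson process of rate $\lambda$. Its states OFF, ON-Idle and ON-Busy cost $0$, $1$ and $p_0$ units of power. A job is admitted only in the ON-Idle state, and its time stamp is its admission time.

Servers $1,\dots,n$ represent further computations or transmissions. Server $k$ consumes power $p_k>0$ while busy and none otherwise, and it wakes up instantly. We write

$$e_k=p_k\mathbb E[S_k],\qquad \sigma_k^2=\operatorname{Var}(S_k),\qquad v_k=\sigma_1^2+\dots+\sigma_k^2 .$$

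### B. Packet Management

Each server $k\ge1$ has a one-packet buffer. A causal policy observes the history of the whole system and may randomize. It switches server $0$ between OFF and ON-Idle and decides when each buffered packet enters service. It may discard any packet that is not in service, including one that has just left a server $k<n$. The sleep cycles and deadlines of [1] are special cases.

Let $u(t)$ be the latest time stamp at the receiver, with $u(t)=0$ before the first delivery, and let $\Delta(t)=t-u(t)$. The average AoI is $\bar\Delta=\limsup_{T\to\infty}T^{-1}\mathbb E\int_0^T\Delta(t)\,dt$. The average total power $\bar P$ is defined in the same way. We study the minimum excess AoI

$$\mathcal E_n(C)=\inf\{\bar\Delta:\bar P\le C\}-\sum_{k=1}^n\mathbb E[S_k].$$

### C. Service Time Distributions

The type of server $k$ consists of $p_k$ and the distribution of $S_k$. Types come from a fixed finite set, and each satisfies

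$$S>0\ \text{a.s.},\qquad \operatorname{Var}(S)>0,\qquad \sup_{x\ge0:\ \Pr[S>x]>0}\mathbb E[S-x\mid S>x]<\infty .$$

By Markov's inequality, an ongoing service ends within a fixed time with conditional probability at least $1/2$. Hence there is $\alpha>0$ such that

$$\mathbb E[e^{\alpha(S-x)}\mid S>x]\le2\quad\text{for all types and all such }x. \tag{1}$$

The letters $c,K$ denote positive constants that depend only on $\lambda$ and the set of types, and may change between occurrences. A constant $K_q$ may also depend on the order $q\ge1$ of the norm $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$.

### D. Equivalent Queue Model

The equivalent queue of [1], [5] regards a discarded packet as traveling with a later packet. We apply this idea to every instant $s>0$. For $1\le k\le n$, let $B_k(s)$ and $T_k(s)$ be the start and end of the first service at server $k$ of a packet with time stamp at least $s$. Put

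$$T_0(s)=s,\qquad w_k(s)=B_k(s)-T_{k-1}(s)\ge0,\qquad W_k(s)=\sum_{j\le k}w_j(s).$$

The time spent at server $0$ is part of $w_1(s)$. Thus $T_n(s)-s$ is the sum of $W_n(s)$ and $n$ service times, and

$$\Delta(t)=\int_0^t\mathbf 1\{T_n(s)>t\}\,ds. \tag{2}$$

## III. Minimum Average AoI and Critical Power

Let $C^*=\sum_{k=1}^ne_k/\sqrt{\pi v_k}$, so that $c\sqrt n\le C^*\le K\sqrt n$.

**Theorem 1.** *Under the assumptions of Section II, there are positive constants $c,K,n_0$, depending only on $\lambda$ and the set of types, with the following property. For every $n\ge n_0$, every assignment of types to servers and every $C>0$,*

$$c\ \le\ \frac{\mathcal E_n(C)}{\ln n+\dfrac nC\Big(1-\dfrac C{C^*}\Big)_+^{3/2}}\ \le\ K .$$

In particular, the excess is $o(\sqrt n)$ if and only if $C\ge(1-o(1))C^*$. It is $O(\ln n)$ if and only if $(C^*-C)_+=O(n^{1/6}\ln^{2/3}n)$.

### A. Separation Functions

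Let $\zeta_k$ be the difference of two independent copies of $S_k$, independently over $k$. Put $Z_{j,k}=\zeta_{j+1}+\dots+\zeta_k$ and $Z_k=Z_{0,k}$. With $\phi(x)=x|x|$, define

$$f_k(x)=\frac{\mathbb E\phi(x+\zeta_k)-\phi(x)}{2\sigma_k^2},\qquad F_{j,k}(x)=\mathbb Ef_k(x+Z_{j,k-1}),\quad 0\le j<k .$$

The value $F_{j,k}(x)$ will approximate the probability that two packets leaving server $j$ a time $x$ apart are still distinct at server $k$. Let $a_{j,k}=F'_{j,k}(0)$.

**Lemma 1.**

(a) *$F_{j,k}$ is odd, $|F_{j,k}|\le1$ and $0\le F'_{j,k}\le a_{j,k}$. For $j\ge1$, $F_{j-1,k}(x)=\mathbb EF_{j,k}(x+\zeta_j)$. For $x\ge0$, $1-f_k(x)\le K\Pr[S_k>x]$.*

(b) *$\sum_{k=j+1}^Na_{j,k}k^{-r}\le KN^{1/2-r}$ for $r\in\{0,1/3\}$, and $\sum_{k>j}(a_{j,k}-F'_{j,k}(x))\le K|x|$.*

(c) *$\sum_k\sup_{x>0}x^{-1}\big|F_{0,k}(x)-\operatorname{erf}\big(x/(2\sqrt{v_k})\big)\big|\le K$. In particular, $\sum_k|a_{0,k}-(\pi v_k)^{-1/2}|\le K$.*

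*Proof.* Symmetry of $\zeta_k$ shows that $f_k$ is odd and that $f_k(x)=1-\mathbb E(\zeta_k-x)_+^2/\sigma_k^2$ for $x\ge0$. Together with (1), this gives all of (a) except $F'_{j,k}\le a_{j,k}$.

Let $\psi_k(t)=|\mathbb Ee^{itS_k}|^2\in[0,1]$, the characteristic function of $\zeta_k$. Since $\phi'(x)=2|x|=\frac2\pi\int_{\mathbb R}(1-\cos tx)t^{-2}dt$,

$$F'_{j,k}(x)=\int_{\mathbb R}\cos(tx)\,g_{j,k}(t)\,dt,\qquad g_{j,k}=\frac{\psi_{j+1}\cdots\psi_{k-1}(1-\psi_k)}{\pi\sigma_k^2t^2}\ge0 .$$

This completes (a). Telescoping gives $\sum_kg_{j,k}(t)\le K/t^2$, which proves the second claim in (b).

On a fixed small interval $|t|\le t_0$ we have $\psi_k(t)=\exp(-\sigma_k^2t^2+O(t^4))$. On this interval,

$$g_{j,k}(t)\le Ke^{-c(k-j)t^2},\qquad |g_{0,k}(t)-e^{-v_kt^2}/\pi|\le K(t^2+kt^4)e^{-ckt^2}.$$

These bounds integrate to at most $K(k-j)^{-1/2}$ and $Kk^{-3/2}$. Outside the interval, both $\sum_kg_{j,k}$ and $\sum_ke^{-v_kt^2}$ have integral at most $K$. The first claim in (b) follows, as does $\sum_k\int|g_{0,k}-e^{-v_kt^2}/\pi|\,dt\le K$. Integrating against $\sin(tx)/(tx)$ gives (c). ∎

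### B. Lower Bound on Average AoI

Fix a policy with $\bar P\le C$ and finite excess $\mathcal E=\bar\Delta-\sum_{k=1}^n\mathbb E[S_k]$. For a horizon $T$, modify it after time $T$: let ongoing services end, and then send one fresh job through the tandem. This takes conditional mean time at most $Kn$ and makes $T_n(s)$ finite for all $s\le T$.

By (2), $\int_0^T(T_n(s)-s)\,ds$ exceeds $\int_0^T\Delta(t)\,dt$ by at most $\Delta(T)$ times this extra time. Also $\Delta(T)^2\le2\int_0^T\Delta(t)\,dt$, so $\mathbb E\Delta(T)=O(\sqrt T)$. The service that defines $T_k(s)$ is identified when it starts, so it has mean $\mathbb E[S_k]$. Let $\nu_k$ be the number of services at server $k$. Using Wald's identity for the energy, we obtain, as $T\to\infty$,

$$\frac1T\int_0^T\mathbb EW_n(s)\,ds\le\mathcal E+o(1),\qquad \frac1T\sum_{k=1}^ne_k\mathbb E\nu_k\le C+o(1). \tag{3}$$

*1) Two time stamps.* Fix $s<s'=s+d\le T$. Let $J\ge1$ be the last server that serves a packet with time stamp in $[s,s')$, and put $J=0$ if there is none. A given time stamp lies in $[s,s+d)$ for a set of $s$ of length $d$, so

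$$\int_0^{T-d}\Pr[J\ge k]\,ds\le d\,\mathbb E\nu_k. \tag{4}$$

We construct the system from independent copies $\xi_k,\xi_k'$ of $S_k$, $1\le k\le n$, and independent background randomness. At server $k$, the first packet with time stamp at least $s$ uses $\xi_k$. The first with time stamp at least $s'$ uses $\xi'_k$ if it is a different packet. Everything else uses the background randomness. Each choice is made when a service starts, so the law of the system is unchanged.

Let $\mathcal G_j$ be generated by the background randomness and by $\xi_l,\xi'_l$ for $l\le j$. No variable with a larger index is used before $B_{j+1}(s)$. The history up to that time, including the identity of the packet then started, is therefore $\mathcal G_j$-measurable.

Take $\zeta_j=\xi_j'-\xi_j$ and $D_j=T_j(s')-T_j(s)$. Then

$$D_j=d+Z_j+W_j(s')-W_j(s)\ \ (j\le J),\qquad D_J\le w_{J+1}(s)\ \ (J<n). \tag{5}$$

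The second relation holds because $B_{J+1}(s)=B_{J+1}(s')$. Define the $\mathcal G_j$-measurable variable $Y_j=d+Z_j-W_{j+1}(s)$. By (5), $Y_J\le0$ whenever $J<n$. Hence

$$Y_0,\dots,Y_{k-1}>0\quad\Longrightarrow\quad J\ge k. \tag{6}$$

*2) Budgets near the critical power.* By Lemma 1(a), for $1\le j<k$,

$$\mathbb E[F_{j,k}(Y_j)\mid\mathcal G_{j-1}]\ge F_{j-1,k}(Y_{j-1})-a_{j,k}\,\mathbb E[w_{j+1}(s)\mid\mathcal G_{j-1}].$$

Also $F_{0,k}(Y_0)\ge F_{0,k}(d)-a_{0,k}w_1(s)$. Stop at the first $j$ with $Y_j\le0$, or at $k-1$ if there is no earlier one. Since $F_{j,k}\le\mathbf 1_{(0,\infty)}$, optional stopping and (6) give

$$\Pr[J\ge k]\ge F_{0,k}(d)-\sum_{j<k}a_{j,k}\,\mathbb Ew_{j+1}(s). \tag{7}$$

For server $k$, use $d=d_k=\eta n^{1/6}k^{1/3}$, where $\eta>0$. Lemma 1(b),(c) and the inequality $\operatorname{erf}x\ge\frac2{\sqrt\pi}(x-x^3/3)$ for $x\ge0$ yield

$$\sum_{k=1}^n\frac{e_kF_{0,k}(d_k)}{d_k}\ge C^*-K-K\eta^2\sqrt n,\qquad \sum_{k=j+1}^n\frac{e_ka_{j,k}}{d_k}\le\frac K\eta .$$

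Combining (3), (4) and (7), and letting $T\to\infty$, we get $C\ge C^*-K-K\eta^2\sqrt n-K\mathcal E/\eta$. The choice $\eta^3=(\mathcal E+1)/\sqrt n$ gives $C^*-C\le K(\mathcal E+1)^{2/3}n^{1/6}$. Equivalently,

$$\mathcal E+1\ge c\sqrt n\,(1-C/C^*)_+^{3/2}. \tag{8}$$

*3) Small budgets.* By (6), $J=n$ if $W_n(s)<d/2$ and $\max_{j\le n}|Z_j|<d/2$. The Markov and Kolmogorov inequalities give

$$\Pr[J=n]\ge1-2\,\mathbb EW_n(s)/d-8v_n/d^2 .$$

If $d>8\mathcal E+6\sqrt{v_n}$, the average over $s$ exceeds $1/2$ for large $T$. Then (3) and (4) give $C\ge\sum_ke_k/(2d)$, so

$$\mathcal E\ge\frac1{16C}\sum_{k=1}^ne_k-\sqrt{v_n}. \tag{9}$$

This step does not use $\sigma_k>0$. For deterministic service times it gives $\mathcal E\ge cn/C$, so a logarithmic excess then needs $C\ge cn/\ln n$.

*4) The logarithmic term.* We show that, for large $n$,

$$\mathcal E\ge c\ln n. \tag{10}$$

We may assume $\mathcal E\le\ln n$. The service times are positive and non-constant, so we can fix $\eta>0$ such that, for every type,

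$$\Pr[\eta<\xi'_j\le1/\eta]\ge c,\qquad \Pr[\eta<\xi'_j<\xi_j-\eta]\ge c .$$

Fix an integer $r>3+\eta^{-2}$. Let $\sqrt n\le k\le n/\Lambda$ and $d=\Lambda_0\sqrt k$. We first choose the constant $\Lambda_0$ large, and then the integer $\Lambda$ large. For $j\ge k$ put $\Gamma_j=D_k+Z_{k,j}$, and define

$$\Omega_1=\{J>2k,\ \ T_k(s')\le T_{2k}(s),\ \ \Gamma_{2k}\le3d\}.$$

Both $\Omega_1$ and the value of $\Gamma_{2k}$ on $\Omega_1$ are determined by the history up to $B_{2k+1}(s)$. They are therefore $\mathcal G_{2k}$-measurable. By (5) and (6), $\Omega_1$ occurs if

$$\max\Big\{\max_{j\le2k}|Z_j|,\ W_n(s),\ W_n(s')\Big\}<\frac d2\quad\text{and}\quad \xi_{k+1}+\dots+\xi_{2k}>2d .$$

By (3) and the Markov, Kolmogorov and Chebyshev inequalities, $\Pr[\Omega_1]$ averages at least $1/2$ over $s$ when $\Lambda_0$, $n$ and $T$ are large.

Let $\tau$ be the first $j>2k$ with $\Gamma_{j-1}-\xi_j\le2\eta$. Let $\Omega_2$ be the event that

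$$\tau+r<\Lambda k,\qquad \eta<\xi'_\tau\le1/\eta,\qquad \eta<\xi'_j<\xi_j-\eta\ \text{ for }\tau<j\le\tau+r .$$

On $\Omega_1$, the first condition holds if $Z_{2k,\Lambda k-r-2}\le-3d$. For large $\Lambda$ and $n$, this has probability at least $1/4$ by the Berry–Esseen theorem. The event $\Omega_1\cap\{\tau=j\}$ is determined by $\mathcal G_{j-1}$ and $\xi_j$. Hence $\Pr[\Omega_2\mid\mathcal G_{2k}]\ge c$ on $\Omega_1$.

We claim that on $\Omega_1\cap\Omega_2$,

$$\sum_{j=k+1}^{\Lambda k}\big(w_j(s)+w_j(s')\big)>\eta. \tag{11}$$

Suppose not. Then $|D_j-\Gamma_j|\le\eta$ for $k\le j\le\min(J,\Lambda k)$. There are two cases.

- If $J\le\tau+r$, non-preemption gives $\xi'_J\le D_J$, and (5) gives $D_J\le\eta$. Then $\Gamma_J\le2\eta$, so $\tau\le J$. But $\Omega_2$ then requires $\xi'_J>\eta$.
- If $J>\tau+r$, then $\Gamma_{\tau+r}\ge-\eta$. But $\Omega_2$ gives $\Gamma_{\tau+r}\le2\eta+1/\eta-r\eta<-\eta$.

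Both cases are contradictory, which proves (11). There are at least $c\ln n$ disjoint ranges $(k,\Lambda k]$ between $\sqrt n$ and $n$. Taking expectations, averaging over $s$, summing over these ranges and using (3) proves (10).

The lower bound in Theorem 1 now follows. We use (9) and (10) when $C/\sqrt n$ is below a small constant, and (8) and (10) otherwise.

### C. Upper Bound on Average AoI

*1) The policy.* The parameters are a period $L$ and an integer $1\le b\le\sqrt n$. Let $m=\lfloor n/4\rfloor$. At time $0$, draw $h$ uniformly from $\{m,\dots,2m-1\}$.

- **Sampling.** Token $i=0,1,\dots$ is issued at time $iL$. When not busy, server $0$ is ON-Idle if a token has been issued since its last admission, and OFF otherwise.
- **Merging.** Each server $k\ge1$ starts service whenever it can and buffers only its latest arrival. It forwards a completed packet only if its buffer is empty. On a transmission link, this takes a one-bit flag at the end of the packet.
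- **Thinning.** Of the packets forwarded by server $h$, only the first with time stamp in each window $[lbL,(l+1)bL)$, $l=0,1,\dots$, is kept.

Completions are processed before simultaneous arrivals. Server $n$ delivers every packet, which can only lower the AoI. When $b=1$, thinning discards nothing. We condition on $h$ until Step 6.

Token $i$ is carried by the first job admitted after time $iL$. The tokens of a discarded packet pass to the next surviving packet. Let $X_k(i)$ be the time at which token $i$ leaves server $k$. For $k\ge1$, this is the end of the busy period in which it arrives. The offset $\kappa(i)=X_0(i)-iL\ge0$ is at most the sum of a residual service time, an exponential time and a service time. All its moments are thus bounded uniformly in $i$ and $L$.

Put $\beta=(1+\ln4)/\alpha$ and $L_0=96\beta+\max\mathbb E[S]$, with the maximum over types. We always take $L\ge L_0$. Counting from zero, the $l$th arrival at any server occurs after time $lL$. Busy periods are therefore finite by the strong law of large numbers.

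Give every packet arriving at server $k$ its own copy of $S_k$, whether or not it is served. Let $\xi_k(i)$ be the copy given to the packet carrying token $i$. Write the time spent by that token at server $k$ as $\xi_k(i)+\gamma_k(i)$, and let $\theta(i)$ be its delay due to thinning. Then

$$X_k(i)=iL+\kappa(i)+\sum_{l=1}^k\big(\xi_l(i)+\gamma_l(i)\big)+\theta(i)\mathbf 1\{k>h\}. \tag{12}$$

A packet survives thinning exactly when it carries a multiple of $b$. In particular, $\theta(i)=0$ when $b$ divides $i$. Put $V(i)=\sum_{k=1}^n|\gamma_k(i)|$. Since $T_n(s)\le X_n(\lceil s/L\rceil)$, (2) gives

$$\bar\Delta-\sum_{k=1}^n\mathbb E[S_k]\le L+K+\sup_i\mathbb E[V(i)+\theta(i)], \tag{13}$$

where the expectation includes $h$.

*2) The cost of merging.* A *cluster* after server $k$ is a maximal set of tokens with the same value of $X_k$. Clusters are intervals and can only merge. Let $R_k(i)$ be the size of the cluster of $i$. *Wall* $i$ lies between tokens $i$ and $i+1$. It is *alive* while they are in different clusters. For a set $I$ of walls, let $A_k(I)$ be the number alive after server $k$. Let $\mathcal F_k$ be generated by the job arrivals and the service variables of servers $0,\dots,k$.

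Consider a busy period with $r\ge2$ arrivals, at times $t_1<\dots<t_r$ and with service variables $\xi^{(1)},\dots,\xi^{(r)}$. The $r-1$ walls between these packets die. For $l\ge2$, *charge* $\xi^{(l)}$ to the wall preceding packet $l$. Also charge the overshoot $o=t_1+\xi^{(1)}-t_2$ to the first of these walls. Walls removed at server $0$ or by thinning have no charge.

Let $Q$ be the total charge of the busy period. The period ends between $t_1+\xi^{(1)}$ and $t_2+Q$. The value $\gamma^{(l)}$ of $\gamma_k$ for packet $l$ is this end time minus $t_l+\xi^{(l)}$. Therefore

$$|\gamma^{(l)}|\le Q,\qquad \sum_{l=2}^r|\gamma^{(l)}-\gamma^{(l-1)}|\le o+(t_r-t_2)+2\sum_{l=2}^r\xi^{(l)}\le3Q. \tag{14}$$

In a busy period with a single arrival, $\gamma^{(1)}=0$.

Let $\chi_j(I)$ be the total charge given to a finite set $I$ of walls by the servers after $j$. We claim that

$$\mathbb E[e^{\alpha\chi_j(I)}\mid\mathcal F_j]\le4^{A_j(I)}. \tag{15}$$

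Reveal the service variables server by server, in order of arrival. Whether a packet finds the server busy is known before its own variable is revealed. If it does, the whole variable is charged. If it does not, only the excess over the known time to the next arrival is charged. In both cases, a contribution conditioned to be positive satisfies (1). Hence $e^{\alpha\cdot(\text{charge to }I\text{ so far})}$, divided by $2$ for each positive contribution to $I$, is a supermartingale. Each wall receives at most two contributions, which proves (15).

Since $\chi_j(I)=0$ when $A_j(I)=0$, (15) implies $\|\chi_j(I)\|_q\le K_q\|A_j(I)\|_q$.

Let $U_{j,k}(i)$ be the charge given by servers $j+1,\dots,k$ to the walls inside the cluster of $i$ after server $k$. By (14),

$$\sum_{l=j+1}^k|\gamma_l(i)|\le U_{j,k}(i). \tag{16}$$

**Lemma 2.** *For $L\ge L_0$ and $k\ge1$, $\|R_k(i)\|_q+\|U_{0,k}(i)\|_q\le K_q\sqrt k$. Moreover, for $j<k$,*

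$$\|U_{j,k}(i)\|_q\le K_q\sup_I\|A_j(I)\|_{2q}, \tag{17}$$

*where $I$ ranges over intervals of at most $\lceil\sqrt k\rceil$ walls.*

*Proof.* Let $b'=1$ for $k\le h$ and $b'=b$ otherwise, so that $b'\le K\sqrt k$. Let $r\ge8b'$ be a power of two, and suppose $r\le R_k(i)<2r$. The cluster then contains $[i,i+r/2]$ or $[i-r/2,i]$.

In each of these intervals, fix two multiples $i_1<i_2$ of $b'$ at distance at least $r/4$. If both are in the cluster, (12) and (16) give

$$24\beta r\le rL/4\le\kappa(i_1)+\Big|\sum_{l\le k}\big(\xi_l(i_2)-\xi_l(i_1)\big)\Big|+2U_{0,k}(i).$$

One of the three terms is therefore at least $8\beta r$. The first has bounded moments. The sum in the second is a martingale, with $q$-norm at most $K_q\sqrt k$ by Burkholder's inequality. Finally, $U_{0,k}(i)$ is at most the charge of the walls in $[i-2r,i+2r)$. By (15), this charge reaches $4\beta r$ with probability at most $e^{-4r}$.

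Thus $\Pr[r\le R_k(i)<2r]\le K_q(\sqrt k/r)^q$ for every $q$. Summing over $r$ bounds the moments of $R_k(i)$.

Now divide the walls into consecutive intervals $I_l$, $l\in\mathbb Z$, of length $\lceil\sqrt k\rceil$, with $I_0$ starting at $i$ and negative indices omitted. Then

$$U_{j,k}(i)\le\sum_l\mathbf 1\{R_k(i)\ge(|l|-1)\sqrt k\}\,\chi_j(I_l).$$

Hölder's inequality and the moments of $R_k(i)$ give (17). Taking $j=0$ and using $A_0(I)\le|I|$ bounds $U_{0,k}(i)$. ∎

*3) How long two tokens stay apart.* In Steps 3–6 we take $L=L_0$. For tokens $i<i'$, write

$$D_k=X_k(i')-X_k(i)\ge0,\qquad \delta_k=\gamma_k(i')-\gamma_k(i).$$

Call the pair *unthinned up to $N$* if $N\le h$ or if $b$ divides both tokens. For such a pair and $k\le N$, given $\mathcal F_{k-1}$, the variable $D_k-\delta_k$ has the law of $D_{k-1}+\zeta_k$ when $D_{k-1}>0$. It is zero when $D_{k-1}=0$. By (12), (16), Lemma 2 and Burkholder's inequality,

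$$\Big\|\max_{k\le N}D_k\Big\|_q\le K_q\big(i'-i+\sqrt N\big). \tag{18}$$

For weights $0\le\omega_k\le K$, define $H_j=\sum_{k=j+1}^N\omega_kF_{j,k}$. By Lemma 1, $H_j$ is odd, and

$$\begin{gathered}H_{k-1}(x)=\omega_kf_k(x)+\mathbb EH_k(x+\zeta_k),\\ 0\le H_j'(x)\le H_j'(0)\le K\sqrt N,\qquad H_j'(0)-H_j'(x)\le K|x|.\end{gathered} \tag{19}$$

**Lemma 3.** *For a pair unthinned up to $N$ and $0\le j\le N$,*

$$\mathbb E\Big[\sum_{k=j+1}^N\omega_k\mathbf 1\{D_{k-1}>0\}\,\Big|\,\mathcal F_j\Big]\le H_j(D_j)+K(i'-i)+\mathbb E\Big[\sum_{k=j+1}^N\big(H_k(D_k)-H_k(D_k-\delta_k)\big)\,\Big|\,\mathcal F_j\Big].$$

*Proof.* By (19),

$$\mathbb E[H_k(D_k-\delta_k)\mid\mathcal F_{k-1}]=H_{k-1}(D_{k-1})-\omega_kf_k(D_{k-1}).$$

This also holds when $D_{k-1}=0$, since both sides vanish. Sum over $k$ and use $H_N=0$. It remains to replace $f_k$ by the indicator. By Lemma 1(a),

$$\mathbf 1\{D_{k-1}>0\}-f_k(D_{k-1})\le K\Pr[0<D_{k-1}<\xi_k(i)\mid\mathcal F_{k-1}]. \tag{20}$$

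On the event in (20), the packet following that of token $i$ finds server $k$ busy. A wall between $i$ and $i'$ then dies. The event therefore occurs for at most $i'-i$ values of $k$. ∎

*4) Merging costs only a logarithm.*

**Lemma 4.** *Let $1\le j\le h$. For every interval $I$ of at most $\lceil\sqrt j\rceil$ walls, $\|A_j(I)\|_q\le K_q$. Consequently, $\|U_{j,k}(i)\|_q\le K_q$ for $j<k\le8j$, and $\|V(i)\|_q\le K_q\ln n$.*

*Proof.* We use Garsia's lemma [16]. It states that if $0=G_0\le\dots\le G_j$, each $G_{l+1}$ is $\mathcal F_l$-measurable, and $\mathbb E[G_j-G_l\mid\mathcal F_l]\le\mathbb E[Y\mid\mathcal F_l]$ for all $l$, then $\|G_j\|_q\le q\|Y\|_q$.

Let $I=\{i_0,\dots,i_1-1\}$ and $G_l=\sum_{k=1}^lA_{k-1}(I)$. Apply Lemma 3 to each pair $(i,i+1)$ with $i\in I$, taking $N=j$ and unit weights, and sum. By (19), the hypothesis of Garsia's lemma holds with

$$Y=K|I|+K\sqrt j\,\Big(\max_{l\le j}\big(X_l(i_1)-X_l(i_0)\big)+\sum_{k\le j}\sum_{i\in I}|\gamma_k(i+1)-\gamma_k(i)|\Big).$$

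By (14), a busy period contributes at most $3Q$ to the double sum through its interior walls. It contributes at most $Q$ through each of its two boundary walls. Each contributing period contains a token of $[i_0,i_1]$. Its interior walls thus lie in $I$, or inside the cluster of $i_0$ or $i_1$. The double sum is therefore at most

$$5\big(\chi_0(I)+U_{0,j}(i_0)+U_{0,j}(i_1)\big).$$

By (15), (18) and Lemma 2, $\|Y\|_q\le K_qj$. Since $G_j\ge jA_j(I)$, the first claim follows.

The second claim follows from (17), because three intervals of length $\lceil\sqrt j\rceil$ cover one of length $\lceil\sqrt k\rceil$. For the third, apply (16) to server $1$, to the dyadic ranges $(j,\min(2j,h)]$, and to $(h,n]$, noting that $n\le8h$. ∎

*5) Average power.* Only packets carrying a token $i\le M$ can arrive anywhere by time $ML$. Their number at a server is one plus the number of walls $i<M$ alive on arrival there. Each costs mean energy at most $e_k$ at server $k$. Server $0$ uses power at most $K/L$.

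For servers $1,\dots,h$, apply Lemma 3 with $j=0$, $N=h$ and $\omega_k=e_k$, and sum over the pairs $(i,i+1)$ with $i<M$. The terms $H_0(D_0)$ total at most $H_0'(0)(X_0(M)-X_0(0))$. By (19),

$$H_k(D_k)-H_k(D_k-\delta_k)\le H_k'(0)\,\delta_k+K|\delta_k|(D_k+|\delta_k|).$$

The linear terms telescope over $i$ to $H_k'(0)(\gamma_k(M)-\gamma_k(0))$, whose mean is bounded in $M$.

For the remainder, let $\rho(i)$ be the sum of $|\delta_k|(D_k+|\delta_k|)$ over a dyadic range $j<k\le\min(2j,h)$. It vanishes unless wall $i$ is alive after server $j$. By (16), (18) and Lemma 4, $\|\rho(i)\|_4\le K\sqrt j$. Hence, on an interval $I$ of $\lceil\sqrt j\rceil$ walls,

$$\mathbb E\sum_{i\in I}\rho(i)\le\|A_j(I)\|_2\,\Big\|\max_{i\in I}\rho(i)\Big\|_4\le K|I|^{1/4}\sqrt j\le K|I|\,j^{1/8}.$$

The term $k=1$ contributes at most $K$ per wall. Sum over the ranges, divide by $ML$ and let $M\to\infty$. By Lemma 1(c), these servers use power at most

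$$\sum_{k\le h}\frac{e_k}{\sqrt{\pi v_k}}+Kn^{1/8}.$$

After thinning, every packet carries a multiple of $b$. We can thus count packets by applying Lemma 3 to consecutive multiples of $b$, with $j=0$, $N=n$ and $\omega_k=e_k\mathbf 1\{k>h\}$. By (19) and Lemma 4, each such pair accounts for mean energy at most $H_0(bL)+K\sqrt n\ln n$. For $k>h$, the ratio $bL/\sqrt{v_k}$ is bounded. On a bounded interval of $x\ge0$ we have $\operatorname{erf}x\le\frac2{\sqrt\pi}(x-cx^3)$. Since $h\le n/2$, Lemma 1(c) gives

$$\frac{H_0(bL)}{bL}\le\sum_{k>h}\frac{e_k}{\sqrt{\pi v_k}}-\frac{cb^2}{\sqrt n}+K .$$

In total, $\bar P\le C^*-cb^2/\sqrt n+Kn^{1/8}+K\sqrt n\,(\ln n)/b$. There are therefore constants $c_1,K_1>0$ such that, for every $h$,

$$b\ge K_1(n\ln n)^{1/3}\quad\Longrightarrow\quad\bar P\le C^*-c_1b^2/\sqrt n. \tag{21}$$

*6) Delay due to thinning.* We now average over $h$ and show that

$$\mathbb E\theta(i)\le K(b^3/n+\ln n). \tag{22}$$

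Let $i_1<i<i_2$, where $i_1,i_2$ are consecutive multiples of $b$. We work in the system without thinning. It agrees with the actual system up to server $h$, and Lemmas 2–4 apply to it as the case $b=1$. Let $D'_k,\delta'_k$ refer to the pair $(i_1,i)$, let $D''_k,\delta''_k$ refer to $(i,i_2)$, and put $D_k=D_k'+D_k''$. Then $\theta(i)=D''_h\mathbf 1\{D'_h>0\}$, so

$$m\,\mathbb E\theta(i)=\sum_{k=m+1}^{2m}\mathbb E\big[D''_{k-1}\mathbf 1\{D'_{k-1}>0\}\big].$$

By (20) and the count that follows it, replacing the indicator by $f_k(D'_{k-1})$ changes this sum by at most $Kb\,\mathbb E\max_kD_k\le Kn$.

Take unit weights and $N=2m$, and define

$$\Pi_k=H_k(D'_k)D''_k,\qquad \tilde\Pi_k=H_k(D'_k-\delta'_k)(D''_k-\delta''_k).$$

We have

$$\mathbb E[\tilde\Pi_k\mid\mathcal F_{k-1}]\le\Pi_{k-1}-f_k(D'_{k-1})D''_{k-1}. \tag{23}$$

Indeed, both sides vanish if $D'_{k-1}$ or $D''_{k-1}$ is zero. Otherwise the three tokens have independent service variables, and the two factors of $\tilde\Pi_k$ share only $\xi_k(i)$. The first factor is nondecreasing in this variable and the second is decreasing. Their conditional covariance is thus nonpositive, and (19) gives (23).

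By (19), $|\Pi_k-\tilde\Pi_k|\le K\sqrt n\,(|\delta'_k|+|\delta''_k|)(D_k+|\delta''_k|)$. By (18) and Lemma 4, the sum of these errors has mean at most $Kn\ln n$. Summing (23) and using $\Pi_{2m}=0$, we obtain

$$m\,\mathbb E\theta(i)\le K\sqrt n\,\mathbb E[D'_mD''_m]+Kn\ln n. \tag{24}$$

To bound the product, let $\phi_k(x)=\mathbb E\phi(x+Z_{k,m})$. This function is odd, and $|\phi_k'(x)|\le2|x|+K\sqrt n$. As in Lemma 3, $\mathbb E[\phi_k(D_k-\delta_k)\mid\mathcal F_{k-1}]=\phi_{k-1}(D_{k-1})$. Summing over $k\le m$ and using (18), Lemma 4 and the moments of $\kappa$ gives

$$|\mathbb ED_m^2-\phi_0(bL)|\le K\sqrt n\ln n .$$

The same holds for $D'_m$ and $D''_m$, with $bL$ replaced by $d'=(i-i_1)L$ and $d''=(i_2-i)L$. By symmetry and the Berry–Esseen theorem, for almost every $x>0$,

$$\phi_0''(x)\le2\Pr[|Z_m|\le x]\le K(1+x)/\sqrt n .$$

Since $2D'_mD''_m=D_m^2-(D'_m)^2-(D''_m)^2$, it follows that

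$$2\,\mathbb E[D'_mD''_m]\le\int_0^{d'}\!\!\int_0^{d''}\phi_0''(x+y)\,dy\,dx+K\sqrt n\ln n\le K\Big(\frac{b^3}{\sqrt n}+\sqrt n\ln n\Big).$$

Together with (24), this proves (22).

*7) Choice of parameters.* Let $\varepsilon=(1-C/C^*)_+$. Choose a constant $K_2$ with $c_1K_2^2\sqrt n\ge C^*$, and let $\varepsilon_0=1/(4K_2^2)$.

If $\varepsilon\le\varepsilon_0$, take

$$L=L_0,\qquad b=\big\lceil K_1(n\ln n)^{1/3}+K_2\sqrt{\varepsilon n}\,\big\rceil .$$

For large $n$ we have $b\le\sqrt n$. By (21), $\bar P\le(1-\varepsilon)C^*\le C$. By (13), (22) and Lemma 4, the excess is at most $K(\ln n+\varepsilon^{3/2}\sqrt n)$. This is the required bound, because $\sqrt n\le Kn/C$ whenever $\varepsilon>0$.

If $\varepsilon>\varepsilon_0$, take $b=1$. Each token causes at most one ON-Idle period and at most one service per server. Hence $\bar P\le K_3n/L$ for a constant $K_3$, and $L=\max(L_0,K_3n/C)$ meets the budget. By (13), (16) and Lemma 2, the excess is at most $L+K\sqrt n\le K(n/C)\varepsilon^{3/2}$.

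This completes the proof of Theorem 1. ∎

## IV. Numerical Results

We evaluate the closed form for $C^*$ to see how it depends on the order of the servers and the variance of computation. Comparing the sum with an integral gives

$$C^*=\sum_{k=1}^n\frac{e_k}{\sigma_k^2}\int_{v_{k-1}}^{v_k}\frac{dv}{\sqrt{\pi v}}+O(1).$$

The integrand is decreasing. When the order of the servers can be chosen, sorting them by increasing $e_k/\sigma_k^2$ therefore minimizes $C^*$ up to an additive constant.

Suppose that $n/2$ servers of type A precede $n/2$ servers of type B, and put $\sigma^2=\sigma_A^2+\sigma_B^2$. Then

$$C^*=\sqrt{\frac{2n}\pi}\Big(\frac{e_A}{\sigma_A}+\frac{e_B}{\sigma_A+\sigma}\Big)+O(1).$$

If the two types alternate, the expression in parentheses becomes $(e_A+e_B)/\sigma$.

As in [1], we take gamma distributed computation with busy power $10$ and exponentially distributed transmission. We set both mean service times and the transmission power to $1$. The table gives $\lim_{n\to\infty}C^*/\sqrt n$.

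| Gamma shape | Computation variance | Computation first | Alternating | Transmission first |
|---|---|---|---|---|
| 1 | 1 | 8.31 | 6.21 | 4.10 |
| 0.1 | 10 | 2.65 | 2.65 | 2.65 |
| 0.005 | 200 | 0.59 | 0.62 | 1.32 |

A larger variance lowers the critical power in every arrangement, because packets meet earlier and fewer of them need further service. The best order reverses at variance $10$, where the two types have the same ratio $e_k/\sigma_k^2$. These values compare thresholds and not the AoI at a fixed $n$, since the constants in Theorem 1 depend on the types. They are thus consistent with the observation in [1] that a larger computation variance raises the AoI of a two-server system.
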